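\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bG}{{\bm{G}}}
\newcommand{\bH}{{\bm{H}}}
\newcommand{\bU}{{\bm{U}}}
\newcommand{\bW}{{\bm{W}}}
\newcommand{\bg}{{\bm{g}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pol}{pol}

\title{Random dimension reduction without representation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

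\begin{document}
\maketitle

\begin{abstract}
The random dimension reduction theorem of Lowe and Tan concerns $n$ quantum systems of dimension $d$ that are supported on a common, unknown subspace of dimension $k$. It says that an explicit channel converts them into $n$ systems of dimension $k$, in a common Haar-random basis, and that this channel has circuits of size $\poly(n,\log d,\log(1/\epsilon))$. The known proof rests on Schur--Weyl duality and an efficient high-dimensional Schur transform. We give a short, self-contained proof of the whole theorem that uses neither.

A commutation identity shows that the Haar-random isometry defining the channel may be replaced by other unitarily invariant random matrices. One replacement gives the action of the channel. Another gives the circuit: for each input system in turn, append a maximally entangled pair, symmetrize, and amplify. The $t$th symmetrization is cheap to amplify because its singular values are either zero or at least $1/t$.
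\end{abstract}

\section{Introduction}

Classical samples that use only $k$ symbols of a huge alphabet are easy to rewrite over an alphabet of size $k$. We read them one at a time, hand out a random unused name to each new symbol, and keep a table of old and new names. At the end we throw the table away. Nothing has been lost except the names themselves.

The quantum version of this task starts from $n$ systems supported on the same unknown $k$-dimensional subspace of $\C^d$. These cannot be read without being disturbed, and yet they too can be rewritten in dimension $k$, losing only a common choice of basis. Yoshida, Soeda, and Murao~\cite{YSM23} discovered this while studying universal decoders. Lowe and Tan~\cite{LT26} gave the channel a basis-free definition, named it \emph{random dimension reduction}, and used it to replace dimension by rank in the sample complexity of estimating trace distance, fidelity, and other symmetric properties.

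The circuit in these works looks nothing like the classical procedure. It applies the Schur transform, exchanges an irreducible representation of $\mathrm{U}(d)$ for one of $\mathrm{U}(k)$, and transforms back. Its efficiency is inherited from a Schur transform with cost polynomial in $\log d$, which is a substantial theorem of its own~\cite{BFG25}. Here we show that something close to the classical procedure works. The new name is half of a maximally entangled pair, the table is a symmetric subspace, and the analysis is linear algebra.

\subsection{Our results}

\paragraph{An elementary proof.}
We reprove the main theorem of~\cite{LT26} in full.

\begin{theorem}[Random dimension reduction~\cite{LT26}]\label{thm:main}
Let $n\geq 1$ and $1\leq k\leq d$ be integers, and let $\calR^{\mathrm{TP}}$ be the channel in \eqref{eq:channel}. For every isometry $W\colon\C^k\to\C^d$ and every operator $X_0$ on $(\C^k)^{\otimes n}$,
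\begin{equation}\label{eq:main}
  \calR^{\mathrm{TP}}\bigl(W^{\otimes n}X_0(W^\dag)^{\otimes n}\bigr)
  =\E_{\bU\sim\mathrm{U}(k)}\bU^{\otimes n}X_0(\bU^\dag)^{\otimes n}.
\end{equation}
Moreover, for every $0<\epsilon<1$, some circuit of $\poly(n,\log d,\log(1/\epsilon))$ elementary gates is within $\epsilon$ of $\calR^{\mathrm{TP}}$ in diamond norm.
\end{theorem}

The second assertion covers all inputs, including those that are not of the form in \eqref{eq:main}. No relation between $n$ and $k$ is assumed, and the dimensions need not be powers of two.

\paragraph{One lemma for both parts.}
The channel is defined by multiplying each system by the same random $k\times d$ matrix and normalizing. Lemma~\ref{lem:compare} says that, apart from a condition on supports, the result is the same for every distribution of this matrix that is invariant under $\mathrm{U}(k)$. The definition uses the adjoint of a Haar-random isometry. In Section~\ref{sec:reduction} we use $\bU W^\dag$ instead, which gives \eqref{eq:main} at once. In Section~\ref{sec:efficient} we use a Gaussian matrix, which turns the channel into a normalized projection onto a symmetric subspace.

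For $k\geq2$, that projection succeeds with exponentially small probability if it is attempted in one shot. The remaining idea, Lemma~\ref{lem:steps}, is that we may project and normalize one system at a time. The outcome is exactly the same, and each step involves only amplitudes that are zero or at least $1/n$.

Table~\ref{tab:compare} lists what this saves. All of our lemmas are proved here, including the standard ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\linewidth}
                   >{\raggedright\arraybackslash}p{0.39\linewidth}
                   >{\raggedright\arraybackslash}p{0.33\linewidth}@{}}
\toprule
Step & Proof in~\cite{LT26} & \textbf{This work}\\
\midrule
Identity \eqref{eq:main} & Schur--Weyl duality & Lemma~\ref{lem:compare}\\
A form of the channel suited to circuits & Schur's lemma; Schur-basis formulas for the twirl, for $W^{\otimes n}$, and for moments of random projectors & Lemma~\ref{lem:compare} again\\
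Gate count & High-dimensional Schur transform, imported from~\cite{BFG25} & Controlled swaps and amplitude amplification, analyzed here\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\end{table}

\subsection{Discussion}

Theorem~\ref{thm:main} is due to Lowe and Tan, and \eqref{eq:main} was proved earlier for the Schur-basis form of the channel in~\cite{YSM23}. We keep two ideas from the proof in~\cite{LT26}: a continuity argument for supports, and the comparison of two invariant operators through their traces against invariant operators.

The append-and-symmetrize step also has precedents. Answering a query with a fresh value, while storing the input--output pair in a symmetrized table, is the path-recording method of Ma and Huang~\cite{MH25}. Exact stateful simulations of Haar-random unitaries, based on representation theory, were given by Grinko and Yoshida~\cite{GY25} and by Foxman, Lombardi, Ma, Nehoran, and Wright~\cite{FLMNW26}. These are the closest relatives of our circuit, which for $k=d$ simulates $n$ parallel uses of a Haar-random unitary. A normalized compression onto the symmetric subspace of system--ancilla pairs also appears in the description by Girardi, Mele, and Lami~\cite{GML25} of the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25}. For different tasks, namely unitary Schur sampling and purity amplification, elementary circuits have recently been found in~\cite{BJPM26,BBC26}.

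Our smaller tools are standard. The recursion for the symmetric projector is used by Barenco et al.~\cite{BBD97}. The operators $J_t$ below are the Jucys--Murphy elements~\cite{Juc74,Mur81}, the product formula in the proof of Lemma~\ref{lem:steps} is a form of Jucys's factorization, and the argument for Lemma~\ref{lem:integer} comes from Okounkov and Vershik~\cite{OV96}. Lemma~\ref{lem:amplify} is a weak form of singular vector transformation~\cite{GSLW19}. We prove it by running the Newton--Schulz iteration with oblivious amplitude amplification~\cite{BCCKS15}; see~\cite{MF24} for recursions of this kind. Our contribution is the route to Theorem~\ref{thm:main} through Lemmas~\ref{lem:compare}, \ref{lem:dilation}, and~\ref{lem:steps}.

\paragraph{Gate complexity.}
We chose the amplification procedure for the brevity of its proof. It uses each symmetrization $O(n^3\log^3(n/\epsilon))$ times, and the method of~\cite{GSLW19} would lower this to $O(n\log(n/\epsilon))$. We do not claim an improvement over the gate count obtained from the Schur transform.

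\subsection{Notation}

We follow the notation of~\cite{LT26}. Random variables are bold, $\bU\sim\mathrm{U}(k)$ is Haar-distributed, and $M^+$ is the pseudoinverse of $M$. Registers are written $\reg{A},\reg{B},\reg{C}$. An operator defined on some registers acts as the identity on any others that are present. For $\pi\in\mathfrak{S}_n$, the operator $F_\pi$ permutes $n$ tensor factors according to $\pi$.

The \emph{polar part} of a matrix $T$ is $\pol(T):=T\sqrt{(T^\dag T)^+}$. It is obtained by changing every nonzero singular value of $T$ to $1$. The operator norm is $\|\cdot\|$.

Elementary gates are one- and two-qubit unitaries and standard-basis measurements. As usual, the Solovay--Kitaev theorem lets us pass to a fixed finite gate set with polylogarithmic overhead. We take for granted that comparing integers up to $m$, or preparing the uniform superposition over $m$ values, costs $\poly(\log m)$ gates.

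\section{Random dimension reduction}\label{sec:reduction}

\subsection{Linear algebra basics}

We need two familiar facts about tensor powers.

\begin{lemma}[Tensor powers]\label{lem:basics}\leavevmode
\begin{enumerate}
\item If $Z$ commutes with $U^{\otimes n}$ for all $U\in\mathrm{U}(k)$, then it commutes with $Y^{\otimes n}$ for all $Y\in\C^{k\times k}$.
\item If $\ket{\bg}$ has independent standard complex Gaussian entries, then $\E\proj{\bg}^{\otimes n}=\sum_{\pi\in\mathfrak{S}_n}F_\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, the singular value decomposition lets us assume that $Y$ is diagonal. The commutator $[Z,Y^{\otimes n}]$ is then a polynomial in the diagonal entries. It vanishes whenever they all have modulus one, so it vanishes identically.

For the second, a standard complex Gaussian satisfies $\E \bm{z}^a\bar{\bm{z}}^b=a!\,\delta_{ab}$. Hence the matrix entry $\E \bg_{i_1}\cdots\bg_{i_n}\bar{\bg}_{j_1}\cdots\bar{\bg}_{j_n}$ is the number of permutations that carry the string $j$ to the string $i$.
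\end{proof}

\subsection{Defining the quantum channel}

Call a random $k\times d$ matrix $\bG$ \emph{invariant} if its moments are finite and $U\bG$ has the same distribution as $\bG$ for every $U\in\mathrm{U}(k)$. For such a matrix, put
\[
  M_\bG:=\E(\bG^\dag\bG)^{\otimes n},
  \qquad
  \calR_\bG(X):=\E\Bigl[\bG^{\otimes n}\sqrt{M_\bG^+}\,X\sqrt{M_\bG^+}\,(\bG^\dag)^{\otimes n}\Bigr],
\]
and let $P_\bG$ be the projector onto the image of $M_\bG$.

Let $\bW\colon\C^k\to\C^d$ be a Haar-random isometry, that is, the first $k$ columns of a Haar-random unitary on $\C^d$. Then $\bW^\dag$ is invariant. For $\bG=\bW^\dag$ we drop the subscripts and write $M$, $P$, and $\calR$. With $Q:=I-P$, the channel of Lowe and Tan is
\begin{equation}\label{eq:channel}
  \calR^{\mathrm{TP}}(X):=\calR(X)+\tr(QX)\,\frac{I}{k^n}.
\end{equation}

\subsection{Proof of dimension reduction}

We first identify the kernel of $M$, and then compare the maps $\calR_\bG$ with one another.

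\begin{lemma}[Supports]\label{lem:support}
Suppose that the support of the distribution of $\bG$ contains $W^\dag$ for every isometry $W\colon\C^k\to\C^d$, as it does for $\bG=\bW^\dag$. Then $\ker M_\bG=\bigcap_W\ker\,(W^\dag)^{\otimes n}$. In particular, $P_\bG=P$.
\end{lemma}
\begin{proof}
We have $\bra{\psi}M_\bG\ket{\psi}=\E\|\bG^{\otimes n}\ket{\psi}\|^2$. If this is zero, continuity gives $(W^\dag)^{\otimes n}\ket{\psi}=0$ for every $W$. The converse holds because every $k\times d$ matrix has the form $YW^\dag$ with $Y\in\C^{k\times k}$.
\end{proof}

\begin{lemma}[The distribution does not matter]\label{lem:compare}
If $\bG$ and $\bH$ are invariant and $P_\bH X=X=XP_\bG$, then $\calR_\bG(X)=\calR_\bH(X)$.
\end{lemma}
\begin{proof}
Set $\Delta:=\calR_\bG(X)-\calR_\bH(X)$ and $Z:=\Delta^\dag$. By invariance, $Z$ commutes with every $U^{\otimes n}$. By Lemma~\ref{lem:basics}, it then commutes with $(GH^\dag)^{\otimes n}$ for any two $k\times d$ matrices $G$ and $H$, so
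\[
  (G^\dag)^{\otimes n}ZG^{\otimes n}\cdot(H^\dag H)^{\otimes n}
  =(G^\dag G)^{\otimes n}\cdot(H^\dag)^{\otimes n}ZH^{\otimes n}.
\]
Write $Z_\bG:=\E(\bG^\dag)^{\otimes n}Z\bG^{\otimes n}$, and similarly for $\bH$. Averaging over independent $\bG$ and $\bH$ gives
\begin{equation}\label{eq:exchange}
  Z_\bG M_\bH=M_\bG Z_\bH,
  \qquad\text{and hence}\qquad
  M_\bG^+Z_\bG P_\bH=P_\bG Z_\bH M_\bH^+.
\end{equation}
Averaging instead over two independent copies of $\bG$ shows that $Z_\bG$ commutes with $M_\bG$. Likewise, $Z_\bH$ commutes with $M_\bH$. These two facts give the outer equalities in
\[
  \tr\bigl(Z\calR_\bG(X)\bigr)=\tr(M_\bG^+Z_\bG X)=\tr(Z_\bH M_\bH^+X)=\tr\bigl(Z\calR_\bH(X)\bigr),
\]
and the middle one follows from \eqref{eq:exchange} and the hypothesis on $X$. Thus $\tr(\Delta^\dag\Delta)=0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Let $X=W^{\otimes n}X_0(W^\dag)^{\otimes n}$, and take the invariant matrix $\bH=\bU W^\dag$. Then $M_\bH$ is the projector $(WW^\dag)^{\otimes n}$, so $P_\bH X=X$ and $\calR_\bH(X)$ is the right-hand side of \eqref{eq:main}. Lemma~\ref{lem:support} gives $XQ=0$. Therefore $\calR^{\mathrm{TP}}(X)=\calR(X)=\calR_\bH(X)$, by Lemma~\ref{lem:compare}.
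\end{proof}

\section{Efficient implementation from symmetrization}\label{sec:efficient}

\subsection{Amplitude amplification basics}

A unitary circuit $U$ \emph{encodes} a matrix $T$ if $T=\iota_{\mathrm{out}}^\dag U\iota_{\mathrm{in}}$. Here the isometries $\iota_{\mathrm{in}}$ and $\iota_{\mathrm{out}}$ write the input and output registers of $T$, respectively, in binary and set all remaining qubits to zero. Reflecting about the image of either isometry, or testing membership in it, takes only integer comparisons. To \emph{attempt} $T$, we run $U$ and test for the image of $\iota_{\mathrm{out}}$. The successful branch then acts as $X\mapsto TXT^\dag$. The \emph{size} of a circuit counts both its gates and its qubits.

\begin{lemma}[Amplification]\label{lem:amplify}
Suppose that a circuit of size $s$ encodes $T$, and that every nonzero singular value of $T$ is at least $1/n$. Then for $0<\delta<1/4$, a circuit of size $\poly(s,n,\log(1/\delta))$ encodes a matrix $\widetilde V$ with $\|\widetilde V-\pol(T)\|\leq\delta$.
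\end{lemma}
\begin{proof}
Add a qubit and rotate it from $\ket0$ to $\frac12\ket0+\frac{\sqrt3}{2}\ket1$. This gives a circuit $U$ that encodes $T/2$. Expanding the product shows that
\[
  U\,(I-2\iota_{\mathrm{in}}\iota_{\mathrm{in}}^\dag)\,U^\dag\,(2\iota_{\mathrm{out}}\iota_{\mathrm{out}}^\dag-I)\,U
  \qquad\text{encodes}\qquad
  \tfrac32T-\tfrac12TT^\dag T.
\]
The singular vectors are unchanged, and each singular value $x$ becomes $f(x)=(3x-x^3)/2$. We have $f(0)=0$ and, for $x\in[0,1]$,
\[
  0\leq 1-f(x)=(1-x)^2(1+x/2)\leq(1-x)^{3/2},
\]
because $(1-x)(1+x/2)^2\leq1$. Apply this construction recursively $r$ times, where $r$ is least with $(3/2)^r\geq n\ln(1/\delta)$. Every nonzero singular value is now within $(1-1/n)^{(3/2)^r}\leq\delta$ of $1$. The final circuit has $r$ extra qubits and consists of $O(3^r)$ rotations, reflections, and copies of the original circuit or its inverse. Finally, $3^r\leq(3/2)^{3r}=O(n^3\log^3(1/\delta))$.
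\end{proof}

\subsection{Algorithm description}

The input is held in $d$-dimensional registers $\reg{A}_1,\dots,\reg{A}_n$. We create $k$-dimensional output registers $\reg{B}_1,\dots,\reg{B}_n$ and $k$-dimensional ancillas $\reg{C}_1,\dots,\reg{C}_n$. The pairs $\reg{A}_t\reg{C}_t$ play the role of the table of old and new names.

Let $E_t$ be the isometry that appends $\ket{\Phi}=k^{-1/2}\sum_{j=1}^k\ket{j}\ket{j}$ in the registers $\reg{C}_t\reg{B}_t$. Let $\Pi_t$ be the symmetric projector on the first $t$ pairs $\reg{A}_1\reg{C}_1,\dots,\reg{A}_t\reg{C}_t$, that is, the average of their $t!$ permutations, with $\Pi_0=I$. Define
\[
  T_t:=\Pi_tE_t,
  \qquad
  K_t:=T_t\cdots T_1=\Pi_tE_t\cdots E_1,
  \qquad
  K_0:=I.
\]
The two expressions for $K_t$ agree because $\Pi_t\Pi_{t-1}=\Pi_t$.

\begin{tcolorbox}[colback=white,arc=0pt,boxrule=0.5pt]
\begin{algorithm}[Dimension reduction by symmetrization]\label{alg:main}\leavevmode\\[0.4em]
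\textbf{Input:} Any state of $\reg{A}_1,\dots,\reg{A}_n$, and an accuracy $\epsilon$.\\
\textbf{Output:} A state of $\reg{B}_1,\dots,\reg{B}_n$.
\begin{enumerate}
\item For $t=1,\dots,n$, attempt the matrix $\widetilde V_t$ obtained by amplifying $T_t$ as in Lemma~\ref{lem:amplify}, with $\delta=\epsilon/(4n)$.
\item If an attempt fails, stop and output the maximally mixed state.
\item If none fails, discard the $\reg{A}$ and $\reg{C}$ registers.
\end{enumerate}
\end{algorithm}
\end{tcolorbox}

The second half of Theorem~\ref{thm:main} is the following statement.

\begin{theorem}[Implementation]\label{thm:implementation}
Algorithm~\ref{alg:main} uses $\poly(n,\log d,\log(1/\epsilon))$ elementary gates, and its channel is within $\epsilon$ of $\calR^{\mathrm{TP}}$ in diamond norm.
\end{theorem}

We prepare for the proof by showing that $\pol(K_n)$ dilates $\calR$, and then splitting $\pol(K_n)$ into steps.

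\begin{lemma}[Dilation]\label{lem:dilation}
The matrix $V:=\pol(K_n)$ satisfies $V^\dag V=P$ and $\tr_{\reg{A}^n\reg{C}^n}(VXV^\dag)=\calR(X)$ for every operator $X$ on $(\C^d)^{\otimes n}$.
\end{lemma}
\begin{proof}
Let $\ket{\bg}\in\C^d\otimes\C^k$ be a standard complex Gaussian vector, and put
\[
  \bG:=(\bra{\bg}_{\reg{AC}}\otimes I_{\reg{B}})(I_{\reg{A}}\otimes\ket{\Phi}_{\reg{CB}}).
\]
The entries $\bG_{ji}=\bar{\bg}_{ij}/\sqrt k$ are independent, identically distributed complex Gaussians. So $\bG$ is invariant, and $P_\bG=P$ by Lemma~\ref{lem:support}. Lemma~\ref{lem:basics} gives $\Pi_n=\frac1{n!}\E\proj{\bg}^{\otimes n}$, whence
\[
  \tr_{\reg{A}^n\reg{C}^n}(K_nXK_n^\dag)
  =\tr_{\reg{A}^n\reg{C}^n}\bigl(\Pi_n\,(X\otimes\proj{\Phi}^{\otimes n})\bigr)
  =\frac1{n!}\E\,\bG^{\otimes n}X(\bG^\dag)^{\otimes n}.
\]
Taking traces shows that $K_n^\dag K_n=M_\bG/n!$. Therefore $V^\dag V=P$ and $\tr_{\reg{A}^n\reg{C}^n}(VXV^\dag)=\calR_\bG(X)$. Both $\calR_\bG(X)$ and $\calR(X)$ are unchanged when $X$ is replaced by $PXP$, so they are equal by Lemma~\ref{lem:compare}.
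\end{proof}

Let $S^{\reg{A}}_{it}$ swap $\reg{A}_i$ with $\reg{A}_t$, define $S^{\reg{C}}_{it}$ in the same way, and put $J_t:=\sum_{i<t}S^{\reg{A}}_{it}$. This operator is Hermitian, has norm at most $t-1$, and commutes with all permutations of $\reg{A}_1,\dots,\reg{A}_{t-1}$.

\begin{lemma}[Integrality]\label{lem:integer}
The eigenvalues of $J_t$ are integers.
\end{lemma}
\begin{proof}
We use induction, starting from $J_1=0$. Let $b$ be an eigenvalue of $J_{t+1}$ that is not an eigenvalue of $J_t$. The two operators commute, so some $v\neq0$ satisfies $J_{t+1}v=bv$ and $J_tv=av$, where $a$ is an integer. With $S=S^{\reg{A}}_{t,t+1}$ we have $SJ_{t+1}=J_tS+I$, and so $(b-J_t)Sv=v$. Hence $Sv=(b-J_t)^{-1}v=v/(b-a)$. Since $S^2=I$, it follows that $b=a\pm1$.
\end{proof}

\begin{lemma}[One system at a time]\label{lem:steps}
Every nonzero singular value of $T_t$ is at least $1/t$, and
\[
  \pol(K_n)=\pol(T_n)\cdots\pol(T_1).
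\]
\end{lemma}
\begin{proof}
Sorting permutations by the image of $t$ gives
\begin{equation}\label{eq:coset}
  \Pi_t=\frac1t\Bigl(I+\sum_{i<t}S^{\reg{A}}_{it}S^{\reg{C}}_{it}\Bigr)\Pi_{t-1}.
\end{equation}
Half of $\ket{\Phi}$ is maximally mixed, and the partial trace of a swap is the identity, so $E_t^\dag S^{\reg{C}}_{it}E_t=I/k$. Consequently,
\begin{equation}\label{eq:step}
  T_t^\dag T_t=E_t^\dag\Pi_tE_t=D_t\Pi_{t-1},
  \qquad\text{where}\quad D_t:=\frac{k+J_t}{kt}.
\end{equation}
Note that $D_t$ commutes with $\Pi_{t-1}$, and therefore with $K_{t-1}$ and $K_{t-1}^\dag$.

By \eqref{eq:step}, a nonzero eigenvalue of $T_t^\dag T_t$ is a positive eigenvalue of $D_t$. By Lemma~\ref{lem:integer}, it equals $m/(kt)$ for an integer $m\geq1$, and $\|J_t\|\leq t-1$ gives $k\leq m+t-1\leq mt$. So the eigenvalue is at least $1/t^2$, which is the first claim.

For the second, let $h(x)=x^{-1/2}$ for $x>0$ and $h(x)=0$ for $x\leq0$. Then $\pol(T)=T\,h(T^\dag T)$, and $h(xy)=h(x)h(y)$ whenever $y\geq0$. Put $N_t:=K_t^\dag K_t$. From \eqref{eq:step} and $\Pi_{t-1}K_{t-1}=K_{t-1}$ we get $N_t=D_tN_{t-1}$, where the factors commute and $N_{t-1}\succeq0$. Thus
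\[
  \pol(T_t)\pol(K_{t-1})
  =T_t\,h(D_t)\Pi_{t-1}\,K_{t-1}\,h(N_{t-1})
  =K_t\,h(D_t)\,h(N_{t-1})
  =\pol(K_t),
\]
and the claim follows by induction on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:implementation}]
We first count gates. By iterating \eqref{eq:coset}, we write $\Pi_t$ as a product of $t$ factors. Each factor is an average of at most $t$ operators, each of which is the identity or a swap of two pairs. To encode such an average, prepare a fresh index register in uniform superposition, apply the operator selected by the index, and undo the preparation. To apply $E_t$, prepare a uniform superposition in $\reg{C}_t$ and copy it into $\reg{B}_t$ with CNOT gates. Hence a circuit of size $\poly(n,\log d)$ encodes $T_t$. By Lemma~\ref{lem:steps}, Lemma~\ref{lem:amplify} applies to it, so each of the $n$ attempts costs $\poly(n,\log d,\log(1/\epsilon))$ gates. The maximally mixed state is obtained from $n$ fresh copies of $\ket{\Phi}$.

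It remains to bound the error. With $\widetilde V:=\widetilde V_n\cdots\widetilde V_1$, the algorithm applies the channel
\begin{equation}\label{eq:actual}
  X\longmapsto\tr_{\reg{A}^n\reg{C}^n}(\widetilde VX\widetilde V^\dag)
  +\bigl(\tr X-\tr(\widetilde VX\widetilde V^\dag)\bigr)\frac{I}{k^n}.
\end{equation}
By Lemma~\ref{lem:dilation}, the same formula with $V$ in place of $\widetilde V$ is exactly $\calR^{\mathrm{TP}}$. The matrices $\widetilde V_t$ and $\pol(T_t)$ are contractions, so Lemma~\ref{lem:steps} and a telescoping sum give $\|\widetilde V-V\|\leq n\delta$. The maps $X\mapsto\widetilde VX\widetilde V^\dag$ and $X\mapsto VXV^\dag$ therefore differ by at most $2n\delta$ in diamond norm. This difference enters \eqref{eq:actual} twice, each time composed with a channel, so the total error is at most $4n\delta=\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBD97}
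A.~Barenco, A.~Berthiaume, D.~Deutsch, A.~Ekert, R.~Jozsa, and C.~Macchiavello.
Stabilization of quantum computations by symmetrization.
\emph{SIAM J. Comput.} 26(5):1541--1557, 1997.

\bibitem{BBC26}
A.~Bene Watts, J.~Bostanci, M.~C. Caro, D.~Grier, S.~Liu, and G.~Mahajan.
Anti-symmetrization is cheap and useful.
arXiv:2610.06737, 2026.

\bibitem{BCCKS15}
D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma.
Simulating Hamiltonian dynamics with a truncated Taylor series.
\emph{Phys. Rev. Lett.} 114:090502, 2015.

\bibitem{BJPM26}
S.~Brahmachari, D.~Jakab, H.~D. Pfister, and I.~Marvian.
Unitary Schur sampling of qudits via random SWAP tests: Hunt for antisymmetry.
arXiv:2610.02103, 2026.

\bibitem{BFG25}
A.~Burchardt, J.~Fei, D.~Grinko, M.~Larocca, M.~Ozols, S.~Timmerman, and V.~Visnevskyi.
High-dimensional quantum Schur transforms.
arXiv:2509.22640, 2025.

\bibitem{FLMNW26}
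B.~Foxman, A.~Lombardi, F.~Ma, B.~Nehoran, and J.~Wright.
Quantum lazy sampling and path recording for any group.
arXiv:2606.30281, 2026.

\bibitem{GSLW19}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe.
Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics.
In \emph{Proc. STOC}, 2019.

\bibitem{GML25}
F.~Girardi, F.~A. Mele, and L.~Lami.
Random purification channel made simple.
arXiv:2511.23451, 2025.

\bibitem{GY25}
D.~Grinko and S.~Yoshida.
Quantum simulation of random unitaries from Clebsch--Gordan transforms.
arXiv:2509.26623, 2025.

\bibitem{Juc74}
A.-A.~A. Jucys.
Symmetric polynomials and the center of the symmetric group ring.
\emph{Rep. Math. Phys.} 5(1):107--112, 1974.

\bibitem{LT26}
A.~Lowe and X.~Tan.
Random dimension reduction and learning symmetric properties of quantum states.
arXiv:2606.23592, 2026.

\bibitem{MH25}
F.~Ma and H.-Y. Huang.
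How to construct random unitaries.
In \emph{Proc. STOC}, 2025.

\bibitem{MF24}
K.~Mizuta and K.~Fujii.
Recursive quantum eigenvalue and singular-value transformation: Analytic construction of matrix sign function by Newton iteration.
\emph{Phys. Rev. Research} 6:L012007, 2024.

\bibitem{Mur81}
G.~E. Murphy.
A new construction of Young's seminormal representation of the symmetric groups.
\emph{J. Algebra} 69(2):287--297, 1981.

\bibitem{OV96}
A.~Okounkov and A.~Vershik.
A new approach to representation theory of symmetric groups.
\emph{Selecta Math.} 2(4):581--605, 1996.

\bibitem{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry.
Conjugate queries can help.
arXiv:2510.07622, 2025.

\bibitem{YSM23}
S.~Yoshida, A.~Soeda, and M.~Murao.
Universal construction of decoders from encoding black boxes.
\emph{Quantum} 7:957, 2023. arXiv:2110.00258.

\end{thebibliography}

\end{document}
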